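# The limits of two-point concentration for the weak independence number of random hypergraphs with large edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k$, S. Vakhrushev recently located the threshold for two-point concentration of the weak independence number of $H(n,k,p)$, up to a factor $n^{\varepsilon}$. We study how far this concentration extends when $k$ grows with $n$. It holds for every sequence $p$ if and only if $k=\omega(n/\log n)$. If $k\ge\log^4n$ and the expected vertex degree is at least $\log^{20}n$, then for a given sequence $p$ it holds if and only if the expected number of edges through a pair of vertices tends to infinity. If this number tends to zero, and the expected degree is also at least $n^{1/3}k^{-1}\log^{12}n$, the limit law is Gaussian.

Bibliography: 18 titles.

## 1. Introduction

This paper concerns the fluctuations of the independence number of a random hypergraph whose edge size may grow with the number of vertices.

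### 1.1. Necessary definitions

A set of vertices of a hypergraph $H$ is *(weakly) independent* if it contains no edge, and is a *transversal* if it meets every edge. We write $\alpha(H)$ for the largest size of an independent set and $\tau(H)$ for the smallest size of a transversal. If $H$ has $n$ vertices, then $\alpha(H)+\tau(H)=n$.

In $H(n,k,p)$, each $k$-subset of an $n$-set is an edge with probability $p$, independently of the others. Both $k=k(n)$ and $p=p(n)$ depend on $n$, and $2\le k\le n$. A random variable is *concentrated on $w$ values* if it lies a.a.s. (with probability tending to one) in a deterministic set of $w$ consecutive integers. Logarithms are natural, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

All our arguments allow $n$ to run through any infinite set, so we pass to subsequences freely when distinguishing cases.

### 1.2. Background

For $G(n,p)$ with constant $p$, two-point concentration is due to B. Bollobás and P. Erdős [7] and D. Matula [16]. T. Bohman and J. Hofstad extended it to $p>n^{-2/3+\varepsilon}$ in [4], and then to the optimal range $p=\omega((\log n/n)^{2/3})$ in [5]. Y. Chen and X. Guo [8] bounded all point probabilities of $\alpha(G(n,p))$ by $O(np^{3/2}/\log n)$ for $p=n^{-1+\delta}$, $0<\delta<1/3$.

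For hypergraphs with fixed $k$, I. Denisov and D. Shabanov [10] treated constant $p$. S. Vakhrushev [18] proved two-point concentration for $p\ge n^{-k(k-1)/(k+1)+\varepsilon}$, that is, from about $n^{2k/(k+1)+\varepsilon}$ edges onwards. Using an argument of A. Sah and M. Sawhney from [4], he also showed that the exponent is optimal: for smaller $p=\omega(n^{1-k})$ below this power, concentration fails somewhere in $[p,2p]$. As he points out, this does not exclude concentration at any particular $p$.

For growing $k$ the problem has been studied in terms of transversals. N. Alon [2] used random hypergraphs to obtain extremal examples. G. Arpino, D. Dmitriev and N. Grometto [3] found the order of $\tau$ in a model with independent incidences. J. Deering, A. Godbole, W. Jamieson and L. Petito [9] proved sharp concentration for random families of subsets of all sizes, and asked for similar results for uniform hypergraphs. The related problem for the domination number of $G(n,p)$ was studied by T. Bohman, L. Warnke and E. Zhu [6]. We know of no earlier threshold for two-point concentration in $H(n,k,p)$ with $k\to\infty$.

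## 2. New results

### 2.1. Statement of the main theorems

The first theorem says exactly when the restriction on $p$ in [18] can be removed altogether.

**Theorem 1.** *The number $\alpha(H(n,k,p))$ is concentrated on two values for every sequence $p=p(n)$ if and only if $k=\omega(n/\log n)$.*

It follows from a description of the values of $p$ at which concentration can fail. We ignore the trivial cases $p\in\{0,1\}$ and $k=n$, and put
$$
L=\frac nk,\qquad m=\binom nk\log\frac1{1-p},\qquad d=\frac mL .
$$
When $p=o(1)$, the quantities $m$ and $d$ are asymptotic to the expected number of edges and the expected degree. Define
$$
m_-=\left(\frac{\log n}{\log(e+L/\log n)}\right)^2,\qquad m_+=L^2 .
$$

**Theorem 2.** *Let $k\ge\log^4n$. If $m=o(m_-)$ or $m=\omega(m_+)$, then $\alpha(H(n,k,p))$ is concentrated on two values.*

The next theorem is the lower bound. Part (a) applies to each sequence $p$ satisfying its hypotheses.

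**Theorem 3.**

*(a) Let $k\ge\log^4n$, $m=\Omega(m_-)$ and $m=O(m_+)$. Suppose that either $d\ge\log^{20}n$, or $L\le\log^Cn$ for a constant $C$. Then $\alpha(H(n,k,p))$ is not concentrated on any bounded number of values.*

*(b) For every $2\le k=O(n/\log n)$ there is a sequence $p$ with $m=O(m_-)$ for which $\alpha(H(n,k,p))$ is not concentrated on two values.*

For $\log^4n\le k=O(n/\log n)$, part (a) covers $m=m_+$, since then $d=L$. So neither condition in Theorem 2 can be weakened for these $k$.

Theorem 1 is now immediate. If $k=\omega(n/\log n)$, then $m_+=o(m_-)$, and Theorem 2 covers both $m\le\sqrt{m_-m_+}$ and $m>\sqrt{m_-m_+}$. Otherwise Theorem 3(b) applies along a subsequence.

**Corollary 4.** *Let $k\ge\log^4n$ and $p\binom{n-1}{k-1}\ge\log^{20}n$. Then $\alpha(H(n,k,p))$ is concentrated on two values if and only if $p\binom{n-2}{k-2}\to\infty$.*

*Proof.* We have $m\ge p\binom nk\sim L^2p\binom{n-2}{k-2}$, so Theorem 2 gives sufficiency. If $p\binom{n-2}{k-2}=O(1)$ along a subsequence, the degree assumption forces $k=o(n)$. Hence $p\to0$ and $m=O(L^2)$. Also $m\ge d\ge\log^{20}n\ge m_-$, so Theorem 3(a) applies. ∎

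Finally, we find the limit law. Let $t^*$ be the largest $t\le n-k$ with
$$
\binom nt\left(1-\binom{n-t}{k}\Big/\binom nk\right)^m\le1 .
$$

**Theorem 5.** *Let $k\ge\log^4n$, $d\ge(1+n^{1/3}/k)\log^{11}n$ and $m=O(m_+)$. Put $\sigma=n/(k\sqrt m)$. Then $\alpha(H(n,k,p))$ is not concentrated on $O(\sigma)$ values. If $m=o(m_+)$, then*
$$
\frac{\alpha(H(n,k,p))-(n-t^*)}{\sigma}\longrightarrow N(0,1)\quad\text{in distribution.}
$$

### 2.2. Proof technology

We add edges one at a time and locate the moments at which $\tau$ increases. We then compare their spacing with $\sqrt m$, the fluctuation of the number of edges. For graphs, this role of the number of edges was identified in [4, 5].

The ordinary second moment method handles dense hypergraphs. Near $k=n/\log n$ it has to be truncated, because the second moment can be dominated by vertices of abnormally large degree.

Far below $m_+$ we instead follow the logarithm of the number of transversals by a martingale, in the spirit of A. Johansson, J. Kahn and V. Vu [13]. We skip every edge that would destroy more than half of the current family, and pay one extra vertex for it at the end.

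In the remaining range we show that $\tau$ keeps increasing without locating it. We adjoin a vertex and use exchangeability, as Chen and Guo [8] do for graphs. We then compare the link of this vertex with ordinary edges. Such comparisons of short and long constraints appear in the work of E. Friedgut [11] and of E. Abbe and A. Montanari [1].

## 3. Structure of the proof

Write $\lambda=\log n$. Except in Section 8.4, we assume that $k\ge\lambda^4$.

Let $e_1,e_2,\dots$ be independent uniform $k$-sets, and let $\tau_j$ be the transversal number of $\{e_1,\dots,e_j\}$. Let $M$ be an independent Poisson variable with mean $m$. The multiplicities of the different $k$-sets among $e_1,\dots,e_M$ are independent, and each is positive with probability $p$. Hence $\alpha(H(n,k,p))$ has the law of $n-\tau_M$.

Put $T_t=\sup\{j:\tau_j\le t\}$, so that $\tau_j\le t$ exactly when $j\le T_t$. Note that $T_0=0$, and $T_t=\infty$ for $t>n-k$.

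A random edge misses a given $t$-set with probability $q_t=\binom{n-t}k/\binom nk$. For $1\le t\le n-k$ define
$$
\beta_t=-\log(1-q_t),\quad B_t=\log\binom nt,\quad m_t=\frac{B_t}{\beta_t},\quad d_t=\frac{m_t}{L},\quad \varepsilon_t=\frac k{n-t}+\frac1t .
$$
The expected number of transversals of size $t$ after $j$ steps is
$$
\mu(j)=e^{B_t-j\beta_t}=e^{\beta_t(m_t-j)}. \tag{1}
$$

Our main technical statement is that $T_t$ is close to $m_t$.

**Theorem 6.** *Let $1\le t=t(n)\le n-k$.*

*(i) A.a.s. $T_t\le m_t(1+o(\varepsilon_t))$.*

*(ii) If $L\le\lambda^C$ for a constant $C$, or if $m_t=\Omega(L^2)$, then a.a.s. $T_t\ge m_t(1-o(\varepsilon_t))$.*

*(iii) Let $L\ge\lambda^2$, $q_t\ge n^{-3}$ and $d_t\ge\lambda^{10}(1+n^{1/3}/k)$. Put $R=1+\lambda^{16}L/(kd_t^2)$. Then a.a.s.*
$$
T_{t+\lfloor20R/\lambda\rfloor}\ge m_t\bigl(1-o(R/L)\bigr).
$$

**Organization of the paper.** Section 4 collects elementary estimates. Sections 5 and 6 prove Theorem 6. Section 7 proves Theorem 2, and Section 8 proves Theorems 3 and 5. Section 9 lists what remains open.

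## 4. Preliminary calculations

When $t$ is understood, we write $q=q_t$, $B=B_t$ and $s=n-t$.

### 4.1. Binomial coefficient relations

The factors in $q_t=\prod_{i<t}(1-k/(n-i))$ decrease with $i$. Therefore
$$
q\le e^{-t/L},\qquad q_{t+\ell}\le q^{1+\ell/t},\qquad q_{t+\ell}\le qe^{-k\ell/s}. \tag{2}
$$
In particular,
$$
q\ge n^{-3}\quad\Longrightarrow\quad t\le3L\lambda,\qquad B\le3L\lambda^2,\qquad q\le\beta_t\le3\lambda^2/d_t. \tag{3}
$$
Since $\lambda\le B\le n$, the hypothesis of (3) holds if $q>B^{-3}$, and also if $m_t=O(n^2)$.

From $\binom ni\ge(n/i)^i$ we get
$$
B\ge t\log(n/t),\qquad kB/s\ge kt/n,\qquad B\varepsilon_t\ge\log\lambda. \tag{4}
$$
For the last inequality, use the first if $t\le n/\lambda$ and the second otherwise.

A hypergeometric variable $X$ with mean $a$ satisfies [12, Theorem 2.10]
$$
\mathbb P(X\ge a+x)\le e^{-x^2/(2(a+x))},\qquad \mathbb P(X\le a/2)\le e^{-a/8}. \tag{5}
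$$

### 4.2. The spacing of the values $m_t$

For $v>0$ put
$$
\beta(v)=-\log(1-e^{-v}),\qquad \chi(v)=\sum_{i\ge0}\frac{e^{-iv}}{i+1},\qquad \psi(v)=(e^v-1)\beta(v)=(1-e^{-v})\chi(v).
$$
Then $\beta_t=\beta(\log(1/q_t))$ and $(\log\beta)'=-1/\psi$. Comparing series gives $1\le\chi\le\min\{1+\beta,(1-e^{-v})^{-1}\}$, so
$$
\frac v{1+v}\le\psi(v)\le\min\{1,\;v(1+\beta(v))\}. \tag{6}
$$

**Lemma 7.** *For $1\le t<n-k$ we have $m_{t+1}/m_t\ge1+\varepsilon_t/4$. If $L\to\infty$ and $t=o(n)$, then*
$$
\log\frac{m_{t+1}}{m_t}=\frac{1+o(1)}L+O\Big(\frac1t\Big). \tag{7}
$$

*Proof.* We have $\beta_t/\beta_{t+1}\ge q_t/q_{t+1}=s/(s-k)$. Concavity of $i\mapsto\log\binom ni$ gives
$$
\frac{s-1}s\le\frac{B_{t+1}}{B_t}\le\frac{t+1}t .
$$
Thus $m_{t+1}/m_t\ge1+(k-1)/s$, which suffices for $t>L$. For $t\le L$ we also have $B_{t+1}-B_t=\log\frac{n-t}{t+1}\ge B_t/(2t)$, and the first claim follows.

For (7), put $v_t=\log(1/q_t)\ge t/L$. Then $v_{t+1}-v_t\sim1/L$ and $\log(\beta_t/\beta_{t+1})=\int_{v_t}^{v_{t+1}}dv/\psi(v)$. Now use (6) and $1\le B_{t+1}/B_t\le1+1/t$. ∎

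**Lemma 8.** *Let $L\le\lambda^C$.*

*(i) If $m_t=o(m_-)$, then $m_t\varepsilon_t^2\to\infty$.*

*(ii) If $m_t=\Omega(m_-)$ and $m_t=O(m_+)$, then $m_t\varepsilon_t^2=O(1)$.*

*Proof.* In (ii) we have $L=\Omega(\lambda)$, because $m_-=O(m_+)$. Also $t=o(n)$ by (3), so $\varepsilon_t\asymp1/\min\{t,L\}$ there.

First let $t\le L$. Put $b=\log(eL/t)$, $b_0=\log(e+L/\lambda)$ and $x=tb/\lambda$. Since $t/(eL)\le1-q\le t/L$, we have $b-1\le\beta_t\le b$. If $L\to\infty$, then also $\beta_t\ge q\ge e^{-2}$. As $B\sim t\lambda$, it follows that
$$
m_t=\Omega(t^2/x),\qquad\text{where}\qquad t^2/x=x(b_0/b)^2m_- ,
$$
and that $m_t\asymp t^2/x$ when $L\to\infty$.

Observe that $e^b/b=eL/(\lambda x)$. If $x=\Omega(1)$, this gives $b=O(b_0)$, and so $m_t=\Omega(m_-)$. Hence $x\to0$ in (i), and $m_t/t^2\to\infty$. If $x\to0$ and $L=\Omega(\lambda)$, the same identity gives $b\ge b_0$, and so $m_t=o(m_-)$. Hence $x=\Omega(1)$ in (ii), and $m_t=O(t^2)$.

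Now let $t>L$. Part (ii) is immediate. In (i), $m_t\ge m_{\lfloor L\rfloor}=\Omega(L\lambda)$ and $m_t=o(\lambda^2)$. Thus $L=o(\lambda)$ and $m_t/L^2\to\infty$. ∎

## 5. Upper bound for $T_t$

Put $\zeta=\sqrt{\log\lambda}$. By (1) and Markov's inequality,
$$
\mathbb P\bigl(T_t\ge m_t(1+\zeta/B)\bigr)\le e^{-\zeta}.
$$
By (4), $\zeta/B=o(\varepsilon_t)$. This proves Theorem 6(i).

## 6. Lower bound for $T_t$: pairs of transversals

The *distance* between $t$-sets $U,U'$ is $|U\setminus U'|$. The proportion of ordered pairs at distance $\ell$ is $h_\ell=\binom t\ell\binom s\ell/\binom nt$. After $j$ steps, the expected number of such pairs of transversals is $\mu(j)^2h_\ell r_\ell^j$, where
$$
r_\ell=\frac{1-2q+q_{t+\ell}}{(1-q)^2}.
$$
For $q\le1/4$ we have
$$
\log r_\ell\le2(q_{t+\ell}-q^2)_+,\qquad h_\ell r_\ell^j\le\frac{\Phi_\ell}{\mu(j)},\quad\text{where}\quad\Phi_\ell=\binom t\ell\binom s\ell e^{-j(q-q_{t+\ell})}. \tag{8}
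$$
Note that $\Phi_0=1$. Put $N=\log(n/t)$ and $Q=\log(1/q)$.

**Lemma 9.** *Suppose that $q\to0$ and $jq\ge0.9B$.*

*(i) If $t\le n/\lambda$ and $NQ\ge24\log(et)$, then $\sum_{1\le\ell\le t/2}\Phi_\ell=o(1)$.*

*(ii) If $t>n/\lambda$, then $\sum_{1\le\ell\le2s\lambda/k}\Phi_\ell=o(1)$.*

*Proof.* (i) Put $z=\ell/t\le1/2$ and $g=(1-q^z)/z$. By (2) and (4),
$$
\log\Phi_\ell\le\ell\,[N+2\log(e/z)-0.9Ng].
$$
We have $g\ge2(1-\sqrt q)\ge1.8$, so $N-0.9Ng\le-Ng/3$. We also have $g\ge\frac12\min\{Q,1/z\}$. Together with $N\to\infty$ and the hypothesis on $NQ$, this gives $Ng\ge12\log(e/z)$. Therefore $\Phi_\ell\le e^{-\ell N/6}$.

(ii) Put $v=k\ell/s\le2\lambda$. Then $1-e^{-v}\ge v/(3\lambda)$, and $kB/s\ge\lambda^3$ by (4). Hence (2) gives $\Phi_\ell\le n^{2\ell}e^{-0.3\ell\lambda^2}$. ∎

### 6.1. Case 1: $q\le B^{-3}$

Take $j=\lfloor m_t-\zeta/\beta_t\rfloor$. Then $\mu(j)\to\infty$, $jq\sim B$ and $j=m_t(1-o(\varepsilon_t))$.

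If $t\le n/\lambda$, then $Q\ge3\log B\ge3\log(et)$, so Lemma 9(i) applies. Otherwise Lemma 9(ii) applies. The distances covered by the lemma, together with $\ell=0$, contribute $o(1)$ to $\sum_\ell h_\ell r_\ell^j$. For all other distances, (2) and (8) give
$$
j\log r_\ell\le2B\max\{\sqrt q,n^{-2}\}=o(1).
$$
Thus $\sum_\ell h_\ell r_\ell^j\le1+o(1)$, and Chebyshev's inequality gives $T_t\ge j$ a.a.s.

### 6.2. Case 2: $q>B^{-3}$ and $L\le\lambda^C$

Take the same $j$. Write
$$
\mu=\mu(j),\qquad\Lambda=\log\lambda,\qquad e^{-\kappa}=1-k/n,\qquad u=t\kappa .
$$
By (3), the numbers $t$, $B$, $1/q$ and $j$ are all at most $\lambda^{O(1)}$. Since $q\le e^{-u}$, we have $u=O(\Lambda)$. Also $\beta_t\le\beta(\kappa)=\log L=O(\Lambda)$ and $B\sim t\lambda$. Consequently $\mu\to\infty$, $\log\mu=O(\Lambda)$ and $j=m_t(1-o(1/t))$.

Both $k$ and $n-k$ equal $n^{1-o(1)}$. Consider the incidences between $e_1,\dots,e_j$ and a fixed set of at most $2t$ vertices. The probability of each pattern is, uniformly, $1+o(1)$ times its probability when all incidences are independent with probability $k/n$. We may therefore compute the first two moments in the independent model. In particular, $j\beta(u)=B-\log\mu+o(1)\sim t\lambda$.

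Condition on a $t$-set $U$ being a transversal. Let $S\subset U$ have size $a$, where $1\le a<t$, and put $b=t-a$ and $w=\min\{a,b\}$. The number $X_S$ of edges missing $S$ is binomial with parameters $j$ and
$$
\pi_b=\frac{e^{b\kappa}-1}{e^u-1}.
$$
Put $\gamma_b=\beta(b\kappa)\le\log L$ and
$$
G_b=\mathbb E[\gamma_bX_S]=j\beta(u)\frac{\psi(b\kappa)}{\psi(u)} .
$$
Call the transversal $U$ *good* if $\gamma_bX_S\ge G_b-w\lambda^{3/4}$ for every such $S$.

**First moment.** By (6), $G_b=O(b\lambda\Lambda^2)$. Moreover,
$$
1-\pi_b=\frac{1-e^{-a\kappa}}{1-e^{-u}}\le\frac at(1+u).
$$
Hence $\operatorname{Var}(\gamma_bX_S)=G_b\gamma_b(1-\pi_b)=O(w\lambda\Lambda^4)$. The independent summands of $\gamma_bX_S$ are $O(\Lambda)$. By Bernstein's inequality, a given $S$ violates the condition with probability at most $\exp(-w\lambda^{1/3})$. There are at most $t^w$ sets of size $a$. So the number $X$ of good transversals has $\mathbb EX\sim\mu$.

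**A lower bound for $G_b$.** Put $\theta=1/(4+4\log L)$. We claim that for $v\ge\kappa$,
$$
\frac{v\psi'(v)}{\psi(v)}=\frac v{e^v-1}+\frac{v\chi'(v)}{\chi(v)}\le1-\theta .
$$
For $v\ge1$ the first term is less than $0.6$ and the second is negative. For $\kappa\le v<1$ the first term is at most $1$, while $-\chi'(v)\ge\frac1{2(e^v-1)}\ge\frac1{4v}$ and $\chi(v)\le1+\log L$. This proves the claim. Integrating it gives
$$
\frac{\psi(b\kappa)}{\psi(u)}\ge\Big(\frac bt\Big)^{1-\theta}\ge\frac bt\Big(1+\frac{\theta a}t\Big).
$$
Since $ab/t\ge w/2$, we obtain
$$
G_b\ge\frac bt(B-\log\mu)+\Omega(w\lambda/\Lambda). \tag{9}
$$

**Second moment.** Reveal the incidences with $U$, and suppose that $U$ is good. A $t$-set $U'$ with $U\cap U'=S$ is then a transversal with probability $e^{-\gamma_bX_S}$.

There are at most $t^w\binom nb$ sets at distance $b$ from $U$. Also
$$
\log\binom nb-\frac btB=\frac bt\log t!-\log b!+o(1)\le w\log t+o(1).
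$$
By (9), the expected number of transversals at distance $b$ is therefore at most
$$
\mu^{b/t}\exp\bigl(2w\log t+w\lambda^{3/4}+o(1)-\Omega(w\lambda/\Lambda)\bigr)\le\mu e^{-w\sqrt\lambda}.
$$
The sum over $1\le b<t$ is $o(\mu)$. The distances $0$ and $t$ contribute at most $1+(1+o(1))\mu$. Thus $\mathbb EX^2\le(1+o(1))\mu^2$, and again $T_t\ge j$ a.a.s.

### 6.3. Case 3: proof of Theorem 6(iii)

Put
$$
\bar a=t^2/n,\qquad A=20\lambda R,\qquad\delta=16\bigl(A+\sqrt{A\bar a}\bigr),\qquad j_0=\lfloor m_t-A/\beta_t\rfloor .
$$
By (3), $t\le n/\lambda$ and $\bar a\le9\lambda^2L/k$. The hypotheses then give
$$
q\le\lambda^{-5},\qquad\lambda^{10}q^2\bar a\le A,\qquad \bar a,\ A,\ \delta=o(L). \tag{10}
$$

Both $N\ge\log(k/(3\lambda))$ and $Q\ge\log(d_t/(3\lambda^2))$ tend to infinity, and $N+Q\ge\lambda/3$. Hence $NQ=\omega(\lambda)$. Since $q\ge e^{-2t/L}$, we get $B\ge tN\ge LNQ/2=\omega(L\lambda)$. It follows that
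$$
j_0=m_t(1-o(R/L)),\qquad0.9B\le j_0q\le3L\lambda^2,\qquad\mu(j_0)\ge e^A,\qquad j_0\le n^4 .
$$
It remains to prove that $\tau_{j_0}\le t+A/\lambda^2$ a.a.s.

The *excess* of a pair of $t$-sets is $x=|U\cap U'|-\bar a=t-\ell-\bar a$. Call the pair, and its distance $\ell$, *bad* if $x>\delta$.

We have $n-t-\ell=s^2/n+x$. For $0\le i<k$ we also have $s^2/n-i\ge n/2$ and $(s^2/n-i)(n-i)\le(s-i)^2$. Therefore
$$
q_{t+\ell}=\prod_{i<k}\frac{s^2/n+x-i}{n-i}\le q^2e^{2x_+/L},
\qquad\text{so}\qquad q_{t+\ell}-q^2\le\frac{7q^2x_+}L\quad\text{for }x\le L. \tag{11}
$$

**Lemma 10.** *For every $0\le j\le j_0$ we have $\sum_{\ell\text{ bad}}h_\ell r_\ell^j\le3e^{-A}$.*

*Proof.* Put $I(x)=x^2/(4(\bar a+x))$. For bad $\ell$ we have $h_\ell\le e^{-2I(x)}$ by (5), and $I(x)\ge I(\delta)\ge2A$.

We claim that $j_0\log r_\ell\le I(x)$ for bad $\ell\ge t/2$.

- If $x\le L$, then (8) and (11) give $j_0\log r_\ell\le42\lambda^2qx$. By (10), $\delta\ge\lambda^5q\bar a$, so $I(x)\ge\lambda^5qx/8$.
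- If $x>L$, then (2) and (8) give $j_0\log r_\ell\le2j_0q^{3/2}\le6\lambda^2\sqrt q\,x=o(x)$, whereas $I(x)\ge x/8$.

For $\ell<t/2$, Lemma 9(i) gives $\sum h_\ell r_\ell^{j_0}\le2/\mu(j_0)\le2e^{-A}$. Since $r_\ell^j\le\max\{1,r_\ell^{j_0}\}$, the whole sum is at most $2e^{-A}+ne^{-2A}\le3e^{-A}$. ∎

We now define nonempty families $\mathcal F_j$, starting from the family $\mathcal F_0$ of all $t$-sets. Let $\xi_j$ be the proportion of members of $\mathcal F_{j-1}$ that miss $e_j$. If $\xi_j\le1/2$, delete these members. Otherwise *skip* $e_j$ and keep the family unchanged. If $S_j$ edges have been skipped by time $j$, then $\tau_j\le t+S_j$.

Put $Z_j=\log(|\mathcal F_j|/\mu(j))$ and $\eta_j=(\xi_j-q)/(1-q)$. The $\eta_j$ are martingale differences, and
$$
Z_j-Z_{j-1}\ge-\eta_j-\eta_j^2. \tag{12}
$$
Indeed, at an ordinary step the left side is $\log(1-\eta_j)$ with $\eta_j\le1/2$. At a skipped step the left side is positive and the right side is negative.

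Let $\nu$ be the first $j\le j_0$ with $Z_j<-A/4$ or $S_j>A/\lambda^2$, and put $\nu=\infty$ if there is none. Let $P_j$ be the proportion of ordered pairs in $\mathcal F_j$ that are bad.

On $\{\nu>j\}$ we have $|\mathcal F_j|^2\ge e^{-A/2}\mu(j)^2$. Moreover, the set $J$ of skipped indices has size at most $A/\lambda^2$, and every member of $\mathcal F_j$ meets each $e_i$ with $i\le j$, $i\notin J$. For a fixed $J$, Lemma 10 bounds the expected number of bad pairs meeting all these edges by
$$
3e^{-A}\mu(j-|J|)^2\le3e^{-A}4^{|J|}\mu(j)^2 .
$$
There are at most $(j_0+1)^{A/\lambda^2}=e^{O(A/\lambda)}$ choices of $J$. Summing over them gives
$$
\mathbb E[P_j\mathbf 1_{\nu>j}]\le e^{-A/3}.
$$

Given $e_1,\dots,e_j$, the expectation of $\xi_{j+1}^2$ is the average of $q_{|U\cup U'|}$ over ordered pairs in $\mathcal F_j$. By (11), it is at most $q^2+7q^2\delta/L+qP_j$. By (10), $q\delta\le32A\lambda^{-5}$. Hence
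$$
V:=\sum_{j<j_0}\mathbb E[\eta_{j+1}^2\mathbf 1_{\nu>j}]=O\bigl(\lambda^2q\delta+ne^{-A/3}\bigr)=O(A/\lambda^3).
$$

Stop the process at $\min\{\nu,j_0\}$. A skip requires $\eta_j>1/3$, so the expected number of skips is at most $9V=o(A/\lambda^2)$. The stopped sum $\sum\eta_j$ has second moment $V$, and $\sum\eta_j^2$ has mean $V$. By (12) and the inequalities of Markov and Chebyshev, a.a.s. neither stopping condition holds at the stopping time. So $\nu=\infty$ and $\tau_{j_0}\le t+A/\lambda^2$ a.a.s. This proves (iii).

Finally, Cases 1 and 2 prove (ii) unless $q>B^{-3}$, $L\ge\lambda^{20}$ and $m_t=\Omega(L^2)$. In that case $d_t=\Omega(L)$, so (iii) applies with $R=1+O(\lambda^{16}/n)$. It gives $T_t\ge m_t(1-o(1/L))$. Theorem 6 is proved. ∎

## 7. Two-point concentration for $m=o(m_-)$ and $m=\omega(m_+)$

Here we prove Theorem 2.

### 7.1. The case $L\le\lambda^{20}$ or $m=\omega(m_+)$

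If $L\le\lambda^{20}$, then $m_1=\lambda/\log L\to\infty$ and $T_1\sim m_1$ a.a.s. So if also $m\le m_1/2$, then $\tau_M\in\{0,1\}$ a.a.s. Setting this situation aside, we have $m\to\infty$.

Choose $1\le t\le n-k$ minimizing $|\log(m/m_t)|$. We claim that $m\varepsilon_t^2\to\infty$. If $m=\omega(L^2)$, this follows from $\varepsilon_t\ge1/L$. If $m=o(m_-)$, take $t'=\max\{t-1,1\}$. Then $m_{t'}\le2m$ and $\varepsilon_{t'}\asymp\varepsilon_t$, so the claim follows from Lemma 8(i). Consequently $M=m(1+o(\varepsilon_t))$ a.a.s.

By the choice of $t$ and Lemma 7, there is an absolute constant $c>0$ such that
$$
m_{t-1}\le\frac m{1+c\varepsilon_t}\quad\text{if }t>1,\qquad m_{t+1}\ge m(1+c\varepsilon_t)\quad\text{if }t<n-k .
$$
Apply Theorem 6(i) to $t-1$ and Theorem 6(ii) to $t+1$. At the ends of the range use $T_0=0$ or $T_{n-k+1}=\infty$ instead. We get $T_{t-1}<M\le T_{t+1}$ a.a.s., that is, $\tau_M\in\{t,t+1\}$.

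### 7.2. The case $L>\lambda^{20}$ and $m=o(m_-)$

We use the method of E. Shamir and J. Spencer [17] and T. Łuczak [15]. If $m\to0$, then $\tau_M=0$ a.a.s. So let $m=\Omega(1)$. Here $m_-\asymp(\lambda/\log L)^2$, and therefore
$$
r:=\left\lfloor\frac{\lambda}{2\log(2L)}\right\rfloor=\omega(\sqrt m).
$$

A.a.s. any $r$ or fewer of the edges $e_1,\dots,e_M$ have a common vertex. Indeed, by repeated use of (5), any given $i\le r$ edges have at least $n(2L)^{-i}\ge\sqrt n$ common vertices, except with probability at most $re^{-\sqrt n/4}$. Since $M\le\lambda^2$ a.a.s., a union bound over $2^{\lambda^2}$ index sets suffices.

Let $Y_t$ be the least number of edges among $e_1,\dots,e_M$ missed by a $t$-set. Adding an edge changes $Y_t$ by at most one. The Poincaré inequality for Poisson processes [14, Theorem 18.7] therefore gives $\operatorname{Var}Y_t\le m$.

Put $\rho=\sqrt m/r=o(1)$, and let $t$ be least with $\mathbb P(\tau_M\le t)\ge\rho$. Then $\mathbb P(Y_t=0)\ge\rho$, so $\mathbb EY_t\le\sqrt{m/\rho}=o(r)$ by Chebyshev's inequality. Thus a.a.s. some $t$-set misses at most $r$ edges, and one more vertex meets them all. Hence $\tau_M\in\{t,t+1\}$ a.a.s. ∎

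## 8. Absence of two-point concentration

For a constant $K>0$ put $j^\pm=\lfloor m\pm K\sqrt m\rfloor$.

**Lemma 11.** *Suppose that $m\to\infty$ and that $\tau_M$ lies a.a.s. in a deterministic interval $I$. Then for every fixed $K$, both $\tau_{j^-}$ and $\tau_{j^+}$ lie in $I$ a.a.s.*

*Proof.* By monotonicity and independence,
$$
\mathbb P(\tau_M<\min I)\ge\mathbb P(M\le j^-)\,\mathbb P(\tau_{j^-}<\min I).
$$
The first factor is bounded away from zero, so $\tau_{j^-}\ge\min I$ a.a.s. In the same way, $\tau_{j^+}\le\max I$ a.a.s. ∎

### 8.1. Theorem 3(a) for $L\le\lambda^C$

Since $m_-=O(m_+)$, we have $L=\Omega(\lambda)$. Also $m_1\le\lambda=o(m_-)$, so there is a largest $t$ with $m_t\le m$. By (3), $t=o(n)$.

Fix $w$. By (7), $m_t\asymp m$ and $m_{t+i}=m(1+O(\varepsilon_t))$ for $0\le i\le w$. Lemma 8(ii) gives $m\varepsilon_t=O(\sqrt m)$. By Theorem 6, both $T_t$ and $T_{t+w}$ are a.a.s. within $O(\sqrt m)$ of $m$.

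For a large constant $K$, it follows that $\tau_{j^-}\le t$ and $\tau_{j^+}>t+w$ a.a.s. By Lemma 11, $\tau_M$ is not concentrated on $w$ values.

### 8.2. Proof of Theorem 5

Here $L=\Omega(\lambda^{11})$, $\sigma=\Omega(1)$, $\sigma=o(L)$ and $\sigma d=\sqrt m$. The number $t^*$ is the largest $t$ with $m_t\le m$. By (3), $t^*=o(n)$. For every constant $K$ we have $m_{\lceil KL\rceil}=O(L\lambda)=o(m)$, so $t^*/L\to\infty$. Hence (7) gives, for $i=O(\sigma)$,
$$
|m_{t^*+i}-m-id|\le d+o(\sqrt m).
$$

For these indices $\varepsilon_{t^*+i}\sim1/L$, and Theorem 6(iii) applies with
$$
R=1+(1+o(1))\,\sigma\lambda^{16}\left(\frac{n^{1/3}}{kd}\right)^{3/2}=O(\sigma).
$$

Fix a real $z$ and $\rho>0$, and put $j=\lfloor m+z\sqrt m\rfloor$. Use Theorem 6(i) with $i=\lfloor(z-\rho)\sigma\rfloor-2$, and Theorem 6(iii) with $i=\lceil(z+\rho)\sigma\rceil+2$. We find that a.a.s.
$$
|\tau_j-t^*-z\sigma|\le3+2\rho\sigma. \tag{13}
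$$

In particular, $\tau_{j^+}-\tau_{j^-}\ge(2K-1)\sigma-6$ a.a.s. Since $K$ is arbitrary, Lemma 11 excludes concentration on $O(\sigma)$ values.

If $\sigma\to\infty$, then (13), the monotonicity of $\tau_j$ and the central limit theorem for $M$ give $(\tau_M-t^*)/\sigma\to N(0,1)$. The statement for $\alpha=n-\tau$ follows by symmetry of the normal law. ∎

### 8.3. Theorem 3(a) in the remaining range

It remains to treat $\lambda^{20}\le d<\lambda^{11}(1+y)$, where $y=n^{1/3}/k$. Then $y\ge\lambda^9-1$ and $d=o(y^3)$. Since $m/(kd)^2=y^3/d$, this means that
$$
\frac{\sqrt m}{kd}\to\infty. \tag{14}
$$
Note also that $k\le n^{1/3}$ and $d\le n$.

Say that a collection of sets *destroys* a family $\mathcal F$ if every member of $\mathcal F$ misses at least one set in the collection. Let $f(a,b)$ be the probability that $\mathcal F$ is destroyed by $\mathrm{Po}(a)$ uniform $(k-1)$-sets together with $\mathrm{Po}(b)$ uniform $k$-sets, all independent.

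**Lemma 12.** *Uniformly in $\mathcal F$, we have $f(2d,0)\le f(0,4d)+o(1/k)$.*

*Proof.* Suppose that $\mathcal F$ has not been destroyed, and let $W$ be the union of its surviving members. One more $i$-set destroys the family with probability $\pi_i=\binom{n-|W|}i/\binom ni$.

If $|W|\le n/4$, then $\pi_k\ge\pi_{k-1}/2$. Otherwise $\pi_{k-1}\le(3/4)^{k-1}$. Differentiating in the Poisson means therefore gives
$$
\partial_af\le2\,\partial_bf+(3/4)^{k-1}.
$$
Integrate along the segment from $(2d,0)$ to $(0,4d)$. The resulting error is $2d(3/4)^{k-1}=o(1/k)$. ∎

Let the edges arrive at the times of a Poisson process of rate one, and let $H(x)$ be the hypergraph at time $x$. Suppose that $\tau(H(m))$ lies a.a.s. in an interval $I$ of at most $w$ integers.

A.a.s. $H(m)$ has at least $2m/3$ edges and maximum degree at most $2d$, counted with multiplicity. So we may assume that $\min I\ge L/3$. By Lemma 11, applied with arbitrarily large $K$, a.a.s. $\tau(H(x))\in I$ for all $x\in[m,m+\sqrt m]$.

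Fix such an $x$. Adjoin a vertex $v$, and give each $k$-set through $v$ the same Poisson intensity as the other $k$-sets. Call the result $H^+$. Its law is invariant under permutations of the $n+1$ vertices. The link of $v$ is independent of $H(x)$ and consists of a Poisson number of uniform $(k-1)$-sets, with mean $xk/(n-k+1)\le2d$.

Since $\tau(H(x))\le\tau(H^+)\le\tau(H(x))+1$, the symmetric event $\tau(H^+)\in I\cup(I+1)$ has probability $1-o(1)$. On this event, at least $L/3$ vertices lie in a minimum transversal of $H^+$. By symmetry, with probability at least
$$
(1-o(1))\frac{L}{3(n+1)}\ge\frac1{4k}
$$
the event holds and $v$ is one of these vertices.

In that case $\tau(H(x))=\tau(H^+)-1$. This value belongs to $I'=I\cup(I-1)$, and the link of $v$ destroys the family of minimum transversals of $H(x)$. Applying Lemma 12 conditionally on $H(x)$, we obtain
$$
\mathbb P\bigl(\tau(H(x))\in I',\ \ \tau(H(x+4d))>\tau(H(x))\bigr)\ge\frac1{5k},
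$$
uniformly in $x$.

Take $x=m+4di$ for the integers $0\le i\le\sqrt m/(4d)$. By monotonicity, at most $|I'|\le w+1$ of these events can occur together. Taking expectations gives
$$
w+1\ge\frac{\sqrt m}{20kd}.
$$
By (14), $w$ is unbounded. Theorem 3(a) is proved. ∎

### 8.4. Proof of Theorem 3(b)

If $L\le\lambda^{20}$, apply part (a) with $m=m_-$. Otherwise we use the chaining argument of Sah and Sawhney [4], which needs no lower bound on $k$.

Put $r=\lceil3\lambda/\log L\rceil$, so that $r\ge3$ and $r^2=O(m_-)$. The expected number of vertices lying in $r$ of the first $r^2$ edges is at most
$$
n(r^2/L)^r\le nL^{-r/2}\le n^{-1/2}.
$$
Hence $\tau_{r^2}>r$ a.a.s.

Suppose that two-point concentration holds for every sequence $1\le m\le r^2$. By choosing the worst $m$ for each $n$, we see that it holds uniformly. Let $\{t_i,t_i+1\}$ be the two values for $m=i^2$, where $1\le i\le r$. Since $\mathbb P(\mathrm{Po}(1)=0)=1/e$, we have $t_1\le0$.

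The probabilities $\mathbb P(\mathrm{Po}(i^2)\ge(i+1)^2)$ and $\mathbb P(\mathrm{Po}((i+1)^2)\le(i+1)^2)$ are bounded below by an absolute positive constant. As in Lemma 11, uniformly for $1\le i<r$, we have
$$
t_{i+1}\le\tau_{(i+1)^2}\le t_i+1
$$
with probability $1-o(1)$. Thus $t_{i+1}\le t_i+1$, and so $t_i\le i-1$. Taking $i=r-1$ gives $\tau_{r^2}\le r-1$ a.a.s., a contradiction. ∎

## 9. Conclusion

For $k\ge\log^4n$, Theorems 2 and 3 decide whether two-point concentration holds, except in one region. This is the part of the window $[m_-,m_+]$ where $d<\log^{20}n$ and $n/k$ exceeds every fixed power of $\log n$. There we have shown only that some sequence $p$ fails. We expect that the extra assumptions in Theorem 3(a) are unnecessary.

**Hypothesis 13.** *Let $k\ge\log^4n$, $m\to\infty$, $m=\Omega(m_-)$ and $m=O(m_+)$. Then $\alpha(H(n,k,p))$ is not concentrated on any bounded number of values.*

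We have not optimized the powers of $\log n$, and we do not determine the threshold when $k\to\infty$ and $k<\log^4n$. It would also be interesting to find the analogue of Corollary 4 for the $j$-independence numbers considered in [18].
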